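\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\GLN}{\mathcal G_{\mathrm{LN}}}

\begin{document}

\title{Marginal-Preserving References Under Orthogonal Equivariance:\\
A Longest-Row Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A reference distribution for a data matrix may be asked to keep the values in
each column and to commute with orthogonal changes of basis.
\citet{karasan2026} showed that a procedure meeting both demands can only
reorder the rows. That proof passes from a countable dense set of directions to
all directions and then applies the Cram\'er--Wold theorem. This note proves
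the same statement directly: cancel the rows shared by the input and a possible
output, and turn the longest remaining row onto the first axis. The argument
uses no limit, no directions in general position, and no uniqueness theorem for
projections. A separate short argument extends the result to the LayerNorm
subgroup in every dimension except two, where it is false.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Permutation parallel analysis judges the spectrum of a data matrix against
copies whose columns have been shuffled independently \citep{buja1992}.
Shuffling keeps the values in each column and breaks the dependence between
columns. When the rows are hidden states of a language model, however, the
columns come from a basis that can be changed without affecting the model's
outputs. \citet{karasan2026} showed that such a change can alter the number of
components selected.

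The general theorem of that paper, the Marginal-Preservation Limit, shows that
no better shuffling scheme repairs this. Any randomized procedure that keeps
the column marginals and is orthogonally equivariant returns a row permutation
of its input. Its proof has two obstacles to overcome. The hypotheses give one
almost-sure statement for each of uncountably many bases, and these statements
concern one-dimensional projections, whereas the conclusion concerns whole
rows. The original proof meets the first obstacle with density and continuity
and the second with the Cram\'er--Wold theorem.

Both obstacles yield to finiteness. Only finitely many outputs are possible,
and an output of positive probability satisfies every almost-sure statement at
once. Among finitely many rows there is a longest, and its projection onto its
own direction identifies it. This note makes two contributions.
\begin{itemize}
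\item A direct proof of the Marginal-Preservation Limit.
Theorem~\ref{thm:limit} has the original hypotheses and conclusion. Its proof
takes two paragraphs and has no auxiliary lemma.

\item An extension to LayerNorm. The source leaves open whether equivariance
under the orthogonal matrices fixing the all-ones vector is enough.
Proposition~\ref{prop:ln} answers this question. It is not used in the main
proof.
\end{itemize}

\section{Related Work}
\label{sec:related-work}

The proof draws on work about projections of finite point sets and on a
standard extremal choice from convexity.

\subsection{Determination of Point Sets by Projections}

\citet{cramer1936} proved that a probability measure on \(\R^d\) is determined
by its projections onto lines. Finite versions go back to \citet{renyi1952} and
\citet{heppes1956}, and several have elementary proofs.
\citet[proof of Theorem~2.1]{balan2022} take \(1+(d-1)n!\) directions in
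general position and use the pigeonhole principle to find \(d\) of them that
match two \(n\)-point multisets by the same permutation. In fact \((d-1)n+1\)
such directions suffice \citep{holler2024,dym2025}. When a countable set
containing both supports is known, \citet[Proposition~2.3]{fraiman2022} use a
single direction that separates all points of that set.

I know of no proof of Theorem~\ref{thm:limit} in the literature other than
Karasan's, but any of these three results could replace Cram\'er--Wold in it.
Each would bring an existence step, namely finding directions outside a union
of proper subspaces. The proof below has no such step, because its direction is
one of the rows.

\subsection{Cancellation and Extreme Points}

The closest argument I know is that of \citet[Lemmas~2.1 and~2.6]{lester2026}.
They cancel common points, fix a remaining point, and count the directions
along which points of the other multiset can match it. The cancellation step
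below is the same. The count is replaced by the classical fact that a point of
a set farthest from the origin is an exposed point, which is familiar from the
proof of Straszewicz's theorem \citep[Section~18]{rockafellar1970}. Extremal
reasoning also appears in the planar argument in \citet{renyi1952}, which I
recall being credited there to Haj\'os. Neither device is claimed as new, and
their combination for two fixed point sets may well be folklore. The
contribution here is to join them with the reduction to atoms and so prove the
randomized statement from first principles.

\section{Setup and Theoretical Analysis}
\label{sec:theory}

This section states the two requirements, proves the theorem, and then turns to
the LayerNorm subgroup.

Fix \(n,d\geq1\). For a matrix \(X\) with rows \(x_1,\ldots,x_n\), write
\(\widehat\mu_X=n^{-1}\sum_i\delta_{x_i}\), treating a column vector as a
matrix with one column. Two matrices of the same size have equal empirical
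measures exactly when they have the same rows with the same multiplicities.

A \emph{data-internal reference procedure} assigns to every
\(X\in\R^{n\times d}\) a Borel probability distribution \(\mathcal K(X,\cdot)\)
on \(\R^{n\times d}\). Following \citet{karasan2026}, two requirements are
imposed on \(Z\sim\mathcal K(X,\cdot)\), for every input \(X\).
\begin{itemize}
\item[(M)] \emph{Marginal preservation.} Almost surely,
\(\widehat\mu_{Ze_j}=\widehat\mu_{Xe_j}\) for \(j=1,\ldots,d\). That is, each
column of \(Z\) is a rearrangement of the corresponding column of \(X\).

\item[(E)] \emph{Equivariance.} For every \(R\in O(d)\), the matrix \(ZR\) has
distribution \(\mathcal K(XR,\cdot)\).
\end{itemize}

\subsection{Marginal Preservation Under the Full Orthogonal Group}
\label{sec:full-group}

Requirement (M) allows a different permutation in each column. Adding (E)
forces one permutation to serve for all of them.

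\begin{theorem}[Marginal-Preservation Limit; \citealp{karasan2026}]
\label{thm:limit}
Let \(\mathcal K\) satisfy \textup{(M)} and \textup{(E)}, let
\(X\in\R^{n\times d}\), and let \(Z\sim\mathcal K(X,\cdot)\). Almost surely,
\(Z=PX\) for a permutation matrix \(P=P(X,Z)\), and hence
\[
  \widehat\mu_Z=\widehat\mu_X
  \qquad\text{and}\qquad
  Z^\top Z=X^\top X.
\]
\end{theorem}

\begin{proof}
By (M), \(Z\) lies almost surely in a finite set. It therefore suffices to show
that each fixed matrix \(Y\) with \(\Prob(Z=Y)>0\) is a row permutation of
\(X\). By (E), \(YR\) has positive probability under \(\mathcal K(XR,\cdot)\),
so (M) at the input \(XR\) gives
\begin{equation}
\label{eq:first}
  \text{the first columns of \(XR\) and \(YR\) agree up to order, for every
  \(R\in O(d)\).}
\end{equation}

Delete pairs of equal rows, one from \(X\) and one from \(Y\), until the two
matrices share no row. Each deletion preserves \eqref{eq:first}. Suppose rows
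remain, and let \(a\) be a longest one among both matrices. Choose
\(R\in O(d)\) with
\[
  aR=(\lVert a\rVert_2,0,\ldots,0).
\]
By \eqref{eq:first}, the other matrix has a remaining row \(b\) such that
\(bR\) also has first entry \(\lVert a\rVert_2\). Since
\(\lVert bR\rVert_2=\lVert b\rVert_2\leq\lVert a\rVert_2\), the other entries
of \(bR\) are zero. Thus \(bR=aR\), so \(b=a\) is a shared row, a
contradiction. All rows were therefore paired, and \(Y=PX\).
\end{proof}

Repeated rows, ties in length, and zero rows need no separate treatment. The
matrix \(R\) may depend on \(Y\) because \eqref{eq:first} is a deterministic
statement about two fixed matrices. The impossibility statement of the source
follows at once.

\begin{corollary}[No Decorrelating Reference; \citealp{karasan2026}]
A procedure satisfying \textup{(M)} and \textup{(E)} almost surely leaves every
cross-coordinate sample covariance unchanged.
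\end{corollary}

Table~\ref{tab:routes} compares the proof with the original one and with the
alternatives from Section~\ref{sec:related-work}.

\begin{table}[htbp]
\caption{Routes from equal projections to equal rows. The middle three were
developed for other purposes and could be adapted to Theorem~\ref{thm:limit}.}
\label{tab:routes}
\centering
\small
\begin{tabular}{lll}
\toprule
Route & Directions required & Concluding step\\
\midrule
\citet{karasan2026} & A dense set, then all by continuity
  & Cram\'er--Wold theorem\\
\citet{balan2022} & \(1+(d-1)n!\) in general position
  & Pigeonhole and rank\\
\citet{lester2026} & \((d-1)n+1\) in general position
  & Cancel, count directions\\
\citet{fraiman2022} & One separating all candidate rows
  & Invert the projection\\
This note & The direction of one row
  & Cancel, compare two lengths\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Marginal Preservation Under the LayerNorm Subgroup}
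\label{sec:ln}

For LayerNorm models, the source restricts the changes of basis to
\[
  \GLN=\{R\in O(d):R\1=\1\}.
\]
This group cannot turn an arbitrary row onto an axis. The reduction to a fixed
output \(Y\) still applies, however, and a family of reflections can take the
place of the longest row.

\begin{proposition}[LayerNorm Extension]
\label{prop:ln}
If \(d\neq2\), Theorem~\ref{thm:limit} remains true when \textup{(E)} is
assumed only for \(R\in\GLN\). If \(d=2\), it fails under this weaker
assumption, already for \(n=2\).
\end{proposition}

Appendix~\ref{app:ln} contains the argument.

\section{Discussion and Limitations}
\label{sec:discussion}

The main proof is short because it chooses its direction after seeing both
matrices, which full orthogonal equivariance permits. It consequently says
nothing about how many directions fixed in advance determine every point set,
the harder question studied by \citet{dym2025} and \citet{lester2026}. It also
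relies on exact marginal preservation, as the theorem itself does, and gives no
estimate when the marginals agree only approximately. The other two theorems of
\citet{karasan2026} concern the component counts of parallel analysis. They are
independent of Theorem~\ref{thm:limit} and are not revisited here.

\section{Conclusion}
\label{sec:conclusion}

The Marginal-Preservation Limit is a finite statement with a finite proof. If a
possible output were not a row permutation of the input, aligning the longest
unmatched row with the first axis would reveal a changed marginal. The same
limitation holds for LayerNorm models of width at least three.

\appendix
\section{Proof of Proposition~\ref{prop:ln}}
\label{app:ln}

As in \citet{balan2022}, the aim is to find one permutation that works for a
spanning set of directions.

\begin{proof}
For \(d=1\), the conclusion is (M). Let \(d\geq3\), and fix \(Y\) with
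\(\Prob(Z=Y)>0\). The first paragraph of the proof of Theorem~\ref{thm:limit}
shows that it suffices to treat such \(Y\), and it gives \eqref{eq:first} for
every \(R\in\GLN\). For nonzero \(w\in\1^\perp\), the reflection
\(I-2ww^\top/\lVert w\rVert_2^2\) belongs to \(\GLN\), and its first column is
\(q(w)/\lVert w\rVert_2^2\), where
\[
  q(w)=\lVert w\rVert_2^2\,e_1-2w_1w.
\]
Thus \(Yq(w)\) is a rearrangement of \(Xq(w)\), which is also true for \(w=0\).
Taking a product over all \(n\times n\) permutation matrices gives
\[
  \prod_P\lVert(Y-PX)q(w)\rVert_2^2=0
  \qquad\text{for every }w\in\1^\perp.
\]
Each factor is a polynomial on the real vector space \(\1^\perp\), and a
product of nonzero polynomials is nonzero. Hence a single \(P\) satisfies
\((Y-PX)q(w)=0\) for all \(w\in\1^\perp\). Since \(q(e_2-e_3)=2e_1\) and
\(q(e_1-e_j)=2e_j\) for \(j\geq2\), it follows that \(Y=PX\).

For \(d=2\), the group \(\GLN\) consists of the identity and the coordinate
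swap. Independent uniform permutations of the two columns satisfy (M) and are
equivariant under this group. On the input with rows \((1,1)\) and \((-1,-1)\),
they produce the rows \((1,-1)\) and \((-1,1)\), in some order, with
probability \(1/2\).
\end{proof}

\end{document}
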